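\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mdframed}
\usepackage[noadjust]{cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\im}{im}

\begin{document}

\title{A short Lyapunov proof of the regret bound for data-driven control by online convex optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the regret bound of Nonhoff and M\"uller for their data-driven controller, which operates an unknown stable linear system under time-varying economic costs using noisy output measurements. The bound is linear in the path length of the optimal steady states, and the noise contributes only a constant. The original proof controls multi-step prediction errors through a chain of accumulated estimates. We replace this chain by a single one-step Lyapunov inequality. The algorithm and the range of step sizes are unchanged, no assumption is added, and the constants are explicit. Beyond linear algebra, we use only Willems' fundamental lemma and the contraction property of a projected gradient step.
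\end{abstract}

\section{INTRODUCTION}
This paper concerns the control of an unknown linear system whose stage cost changes over time and is disclosed only after the input has been applied. For this task, Nonhoff and M\"uller~\cite{NM22} designed a controller that combines online convex optimization (OCO) with Hankel matrices of recorded data. It moves a target steady state by projected gradient steps and keeps correcting a planned input sequence so that the plan ends at the target. Their main result \cite[Theorem~2]{NM22} bounds the regret by an affine function of the path length of the optimal steady states and of the initial error in the noise estimate.

To our knowledge, the proof in~\cite{NM22} is the only one available for this theorem. Like its noise-free precursor~\cite{NM21}, it compares the closed loop with a prediction made $\mu$ steps earlier. This calls for successive bounds on the accumulated target errors, target increments and plan corrections, an expansion of the applied inputs in terms of past corrections, and estimates of the resulting double sums. Subsequent work establishes regret bounds for other, model-based controllers, addressing quadratic tracking~\cite{Karapetyan}, constraints~\cite{NKM22}, disturbances~\cite{NDM24,NAM26}, or nonlinear dynamics~\cite{NKM24}. Closest to our argument is the streamlined analysis in~\cite{NAM26}. It splits the tracking error at the current target, as we do, and then bounds the two accumulated errors separately, unrolling the error dynamics for one of them.

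Our method comes from a neighboring field, model predictive control (MPC). There, one shows that shifting a plan lowers its cost by the first stage cost~\cite{Mayne}. In MPC for tracking~\cite{Limon} and its data-driven version~\cite{BerberichTracking}, the cost consists of the deviation of the plan from an artificial steady state and an offset term for that steady state. We borrow this structure, with norms in place of squared norms. The use of gradient contraction to obtain path length bounds appears in~\cite{Mokhtari}, and general links between stability and dynamic regret are studied in~\cite{NM23}.

We make two contributions. First, we show that the regret bound follows by telescoping one inequality, \eqref{eq:decrease} below, between two consecutive time steps. The $\mu$-step prediction error, the expansion of the inputs, and the auxiliary coefficient vectors which represent the true system in~\cite{NM22} are not needed. Second, the initialization enters only through the initial value of the Lyapunov function and the initial estimation error. This gives explicit constants for every admissible initialization and settles a minor point at $t=0$ in the original proof.

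Sections~\ref{sec:setting} and~\ref{sec:algorithm} recall the problem and the controller. Section~\ref{sec:results} states the regret bound, Section~\ref{sec:example} examines the initialization in a scalar example, and Section~\ref{sec:conclusion} summarizes. The Lyapunov argument is in the appendix.

Several structural facts that we use are due to~\cite{NM22}: the description of the steady states by data, recursive feasibility, the shift relation~\eqref{eq:shift} with its consequences for the next target and correction, and the observation that the error of the noise estimate is a free response. All of them are proved here, and no result of~\cite{NM22} is assumed.

\textit{Notation:} We write $\mathbb I_{[a,b]}=\{a,\dots,b\}$, and $\norm{\cdot}$ for the Euclidean norm and its induced matrix norm. The symbols $M^\dagger$, $\otimes$, $1_k$ and $\col$ stand for the Moore--Penrose inverse, the Kronecker product, the all-ones vector and vertical stacking. For a sequence $z$, let $z_{[a:b]}=\col(z_a,\dots,z_b)$. The operator $\sigma$ deletes the first block of a stacked vector. For $z=\{z_k\}_{k=0}^{N-1}$, the Hankel matrix $H_\ell(z)$ has the columns $z_{[k:k+\ell-1]}$, $k\in\mathbb I_{[0,N-\ell]}$. Superscripts $a$ and $a{:}b$ on a Hankel matrix select block rows, counted from one.

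\section{SETTING}\label{sec:setting}
The plant is given, for $t\geq-n$, by
\begin{equation}\label{eq:system}
x_{t+1}=Ax_t+Bu_t,\qquad y_t=Cx_t+Du_t,\qquad \tilde y_t=y_t+e_t,
\end{equation}
with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$ and $y_t\in\mathbb R^p$. The controller sees $\tilde y_t$, and the noise $e_t$ is arbitrary. A \emph{trajectory} is a sequence of pairs $\col(u_t,y_t)$ that the first two equations generate from some initial state. We reserve $z_t=\col(u_t,y_t)$ for the closed loop.

\begin{assumption}\label{as:system}
System~\eqref{eq:system} is controllable and observable, and all eigenvalues of $A$ lie in the open unit disc.
\end{assumption}

Thus $S_O=\col(C,CA,\dots,CA^{n-1})$ has full column rank. If two trajectories agree at $n$ consecutive times, their states therefore agree at these times as well. This has two familiar consequences (compare~\cite{Markovsky}):
\begin{itemize}
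\item[(O1)] following one trajectory up to these times and the other afterwards gives a trajectory;
\item[(O2)] the two trajectories continue to agree for as long as their inputs do.
\end{itemize}

\begin{assumption}\label{as:cost}
There are $0<\alpha_z\leq l_z$ such that each cost $L_t:\mathbb R^{m+p}\to\mathbb R$, $t\geq0$, is differentiable and satisfies
\[
\tfrac{\alpha_z}{2}\norm{z'-z}^2\leq L_t(z')-L_t(z)-\nabla L_t(z)^\top(z'-z)\leq\tfrac{l_z}{2}\norm{z'-z}^2\qquad\text{for all }z,z'.
\]
\end{assumption}

The steady states form the subspace
\[
Z=\{\col(u,y): x=Ax+Bu,\ y=Cx+Du\text{ for some }x\},
\]
whose orthogonal projector we call $\Pi$. The optimal steady states and the regret are
\[
\zeta_t=\arg\min_{z\in Z}L_t(z),\qquad \mathcal R=\sum_{t=0}^T\big(L_t(z_t)-L_t(\zeta_t)\big).
\]
Under Assumption~\ref{as:cost}, the textbook estimate for a projected gradient step \cite[Theorem~2.2.14]{Nesterov} states that, for $0<\gamma\leq 2/(\alpha_z+l_z)$ and $z\in Z$,
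\begin{equation}\label{eq:contraction}
\norm{\Pi\big(z-\gamma\nabla L_t(z)\big)-\zeta_t}\leq(1-\alpha_z\gamma)\norm{z-\zeta_t}.
\end{equation}

\begin{remark}
In~\cite{NM22}, the costs are also required to be $L_z$-Lipschitz. No strongly convex function on $\mathbb R^{m+p}$ is globally Lipschitz, so this has to be read on a bounded set, compare \cite[Remark~1]{NM22}. We state this condition separately in Theorem~\ref{thm:regret} and use it only for the pair of points $z_t,\zeta_t$. \hfill$\square$
\end{remark}

In place of a model, the controller has a recorded sequence $\{u^d_k,y^d_k\}_{k=0}^{N-1}$.

\begin{assumption}\label{as:data}
The record $(u^d,y^d)$ is an exact trajectory of~\eqref{eq:system}.
\end{assumption}

The input $u^d$ is \emph{persistently exciting of order} $\ell$ if $H_\ell(u^d)$ has full row rank. It is then also persistently exciting of every lower order. The fundamental lemma reads as follows.

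\begin{theorem}[{\cite{Willems}, \cite[Theorem~3]{BerberichECC}}]\label{thm:willems}
Under Assumptions~\ref{as:system} and~\ref{as:data}, if $u^d$ is persistently exciting of order $\ell+n$, then the image of $\col(H_\ell(u^d),H_\ell(y^d))$ is the set of all trajectories of length $\ell$, written with the inputs above the outputs.
\end{theorem}

In particular, $\Pi$ can be computed from the data.

\begin{lemma}\label{lem:steady}
Under Assumptions~\ref{as:system} and~\ref{as:data}, let $u^d$ be persistently exciting of order $2n+1$, and put
\[
H=\col\big(H_{n+1}(u^d),H_{n+1}(y^d)\big),\qquad S=(HH^\dagger-I)\begin{bmatrix}1_{n+1}\otimes I_m&0\\0&1_{n+1}\otimes I_p\end{bmatrix}.
\]
Then $\ker S=Z$, and hence $I-S^\dagger S=\Pi$.
\end{lemma}
\begin{proof}
As $HH^\dagger$ projects onto $\im H$, Theorem~\ref{thm:willems} shows that $Sz=0$ exactly when $n+1$ copies of $z$ form a trajectory. This holds for $z\in Z$. Conversely, the first two states of such a trajectory generate the same $n$ samples. They are therefore equal, so $z\in Z$.
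\end{proof}

\section{ALGORITHM}\label{sec:algorithm}
We now recall the controller of~\cite{NM22}. Its horizon $\mu\geq1$ and its data are subject to two conditions.

\begin{assumption}\label{as:horizon}
The matrix $\begin{bmatrix}B&AB&\cdots&A^{\mu-1}B\end{bmatrix}$ has full row rank.
\end{assumption}

\begin{assumption}\label{as:pe}
The order of persistent excitation of $u^d$ is at least $3n+\mu+1$.
\end{assumption}

Let $U=H_{2n+\mu+1}(u^d)$, $Y=H_{2n+\mu+1}(y^d)$, and
\[
H_\alpha=\col(U,Y^{1:n}),\qquad H_\beta=\col\big(U^{1:n},\,U^{n+\mu+1:2n+\mu+1},\,Y^{1:n},\,Y^{n+\mu+1:2n+\mu}\big).
\]
Given any weighting matrix $Q$, the controller minimizes $\norm{Q\beta}$ subject to a constraint $H_\beta\beta=g$. The solution prescribed in~\cite{NM22} is $\beta=\tilde Qg$, where
\[
\tilde Q=\big(I-(QP)^\dagger Q\big)H_\beta^\dagger,\qquad P=I-H_\beta^\dagger H_\beta.
\]
Optimality plays no role below. We only need that $H_\beta\tilde Qg=g$ for $g\in\im H_\beta$, which follows from $\im(QP)^\dagger=\im(PQ^\top)\subseteq\ker H_\beta$.

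\begin{mdframed}
\underline{Algorithm 1 (from \cite{NM22})}

\smallskip\noindent
Fix $\gamma>0$ and initial values $\hat u_{-1}\in\mathbb R^{m(\mu+1)}$, $z^s_{-1}=\col(u^s_{-1},y^s_{-1})$, $u_{[-n:-1]}$ and $\tilde y_{[-n:-1]}-\hat e_{[-n:-1]}$. For $t=0,1,\dots$, take any solution $\alpha_t$ of
\begin{equation}\label{eq:alpha}
H_\alpha\alpha_t=\col\big(u_{[t-n:t-1]},\ \sigma\hat u_{t-1},\ 1_{n+1}\otimes u^s_{t-1},\ \tilde y_{[t-n:t-1]}-\hat e_{[t-n:t-1]}\big)
\end{equation}
and compute
\begin{align}
\hat z^\mu_t&=\col\big(u^s_{t-1},\,Y^{n+\mu+1}\alpha_t\big),\label{eq:prediction}\\
z^s_t&=\col(u^s_t,y^s_t)=(I-S^\dagger S)\big(\hat z^\mu_t-\gamma\nabla L_{t-1}(\hat z^\mu_t)\big),\label{eq:ogd}\\
g_t&=\col\big(0_{mn},\ 1_{n+1}\otimes u^s_t-U^{n+\mu+1:2n+\mu+1}\alpha_t,\ 0_{pn},\ 1_n\otimes y^s_t-Y^{n+\mu+1:2n+\mu}\alpha_t\big),\label{eq:g}\\
\beta_t&=\tilde Qg_t,\qquad \hat u_t=U^{n+1:n+\mu+1}(\alpha_t+\beta_t),\qquad u_t=U^{n+1}(\alpha_t+\beta_t).\label{eq:input}
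\end{align}
Apply $u_t$, obtain $\tilde y_t$ and $L_t$, and set
\begin{equation}\label{eq:ehat}
\hat e_t=\tilde y_t-Y^{n+1}(\alpha_t+\beta_t).
\end{equation}
\end{mdframed}

No cost is known at $t=0$. The gradient in~\eqref{eq:ogd} may then be any fixed vector, which we count as part of the initialization.

For the analysis, define
\[
\bar z_k=\col(u_k,\tilde y_k-\hat e_k),\qquad W_j=\col(U^{n+1+j},Y^{n+1+j}),\quad j\in\mathbb I_{[-n,\mu+n]}.
\]
Thus $\bar z$ is the controller's estimate of $z$. We say that a vector $w$ \emph{encodes} the sequence $(W_jw)_j$. By Theorem~\ref{thm:willems}, the encoded sequences are exactly the trajectories of length $2n+\mu+1$. The \emph{plan} at time $t$ consists of the estimated past, the next $\mu$ predicted samples, and the target $z^s_t$ held forever:
\begin{equation}\label{eq:plan}
z_{k|t}=\begin{cases}\bar z_k,&-n\leq k<t,\\ W_{k-t}(\alpha_t+\beta_t),&t\leq k<t+\mu,\\ z^s_t,&k\geq t+\mu.\end{cases}
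\end{equation}

\begin{lemma}\label{lem:plan}
Suppose that Assumptions~\ref{as:system} and~\ref{as:data}--\ref{as:pe} hold and that $\bar z_{[-n:-1]}$ is a trajectory. Then, for every $t\geq0$, equation~\eqref{eq:alpha} is solvable, $H_\beta\beta_t=g_t$, and the plan $z_{\cdot|t}$ is a trajectory with $z_{t|t}=\bar z_t$.
\end{lemma}
\begin{proof}
Assume inductively that $\bar z_{[-n:t-1]}$ is a trajectory. Continuing its last $n$ samples with the inputs listed in~\eqref{eq:alpha} and encoding the result gives a solution $\alpha_t$. By Lemma~\ref{lem:steady}, $z^s_t\in Z$. By Assumption~\ref{as:horizon}, the same $n$ samples can also be continued so that they reach this steady state after $\mu$ steps and stay there. If $w$ encodes that continuation, then $H_\beta(w-\alpha_t)=g_t$. Hence $g_t\in\im H_\beta$ and $H_\beta\beta_t=g_t$, which gives
\begin{equation}\label{eq:ends}
W_j(\alpha_t+\beta_t)=\begin{cases}\bar z_{t+j},&j\in\mathbb I_{[-n,-1]},\\ z^s_t,&j\in\mathbb I_{[\mu,\mu+n-1]}.\end{cases}
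\end{equation}
So the trajectory encoded by $\alpha_t+\beta_t$ shares $n$ consecutive samples with $\bar z_{[-n:t-1]}$ and $n$ with the constant trajectory $z^s_t$. Two applications of (O1) show that the plan is a trajectory. Finally, \eqref{eq:input} and~\eqref{eq:ehat} say that $z_{t|t}=\bar z_t$. Thus $\bar z_{[-n:t]}$ is an initial piece of the plan, and the induction continues.
\end{proof}

\section{THEORETICAL RESULTS}\label{sec:results}
We first dispose of the noise. Let
\[
E_0=\norm{e_{[-n:-1]}-\hat e_{[-n:-1]}},\qquad c_e=\sum_{t=0}^\infty\big\lVert CA^{t+n}S_O^\dagger\big\rVert.
\]
The series converges because $A$ is stable.

\begin{lemma}\label{lem:noise}
Under the hypotheses of Lemma~\ref{lem:plan}, $\sum_{t=0}^\infty\norm{\bar z_t-z_t}\leq c_eE_0$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:plan}, $\bar z_{[-n:t]}$ and $z_{[-n:t]}$ are trajectories with the same input. Their difference is a trajectory with zero input and output $e-\hat e$. Its state at time $-n$ is $\xi=S_O^\dagger(e_{[-n:-1]}-\hat e_{[-n:-1]})$, so $\norm{\bar z_t-z_t}=\norm{CA^{t+n}\xi}$. Summing over $t$ proves the claim.
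\end{proof}

To state the main theorem, let $J$ be the matrix with $J\col(u,y)=\col(0_{mn},\,1_{n+1}\otimes u,\,0_{pn},\,1_n\otimes y)$, and set
\begin{equation}\label{eq:constants}
K=\sum_{j=0}^{\mu-1}\big\lVert W_j\tilde QJ-I\big\rVert,\qquad
c_\zeta=\frac{1+2K}{\alpha_z\gamma},\qquad
c_\mu=\sum_{j=0}^{\mu-1}\norm{z_{j|0}-z^s_0}+c_\zeta\norm{z^s_0-z^s_{-1}}.
\end{equation}

\begin{theorem}\label{thm:regret}
Suppose that Assumptions~\ref{as:system}--\ref{as:pe} hold, that $0<\gamma\leq2/(\alpha_z+l_z)$, and that $\bar z_{[-n:-1]}$ is a trajectory. Put $\zeta_{-1}=z^s_{-1}$. Then, for every noise sequence and every $T\geq0$,
\begin{equation}\label{eq:tracking}
\sum_{t=0}^T\norm{z_t-\zeta_t}\leq c_\mu+c_\zeta\sum_{t=0}^T\norm{\zeta_t-\zeta_{t-1}}+c_eE_0.
\end{equation}
If, in addition, each $L_t$ is $L_z$-Lipschitz on a set containing $z_t$ and $\zeta_t$, then
\begin{equation}\label{eq:regret}
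\mathcal R\leq C_\mu+C_\zeta\sum_{t=0}^T\norm{\zeta_t-\zeta_{t-1}}+C_eE_0,
\end{equation}
where the finite constants $C_\mu=L_zc_\mu$, $C_\zeta=L_zc_\zeta$ and $C_e=L_zc_e$ do not depend on $T$.
\end{theorem}

See the appendix for the proof. Inequality~\eqref{eq:regret} is the full statement of \cite[Theorem~2]{NM22}. The constants $c_\zeta$ and $c_e$ are independent of the initialization, the noise, and the particular cost sequence. The constant $c_\mu$ is known before the first cost is disclosed. It vanishes if the controller starts at rest, that is, if $z^s_{-1}\in Z$, $\bar z_{[-n:-1]}=1_n\otimes z^s_{-1}$, $\hat u_{-1}=1_{\mu+1}\otimes u^s_{-1}$, and the gradient used at $t=0$ is zero. Indeed, $\alpha_0$ then encodes the constant trajectory $z^s_{-1}$ by (O2), so that $z^s_0=z^s_{-1}$ and $\beta_0=0$.

\begin{remark}[Role of stability]
Stability of $A$ serves only to make $c_e$ finite. If $E_0=0$, then $\bar z=z$, and Theorem~\ref{thm:regret} holds without its last term for every controllable and observable system. \hfill$\square$
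\end{remark}

\section{EXAMPLE - THE FIRST TIME STEP}\label{sec:example}
The proof in~\cite{NM22} takes $C_\mu$ to be the regret of the first $\mu$ steps. It also applies the shift relation at $t=0$, where no earlier plan exists. The following example shows that this value of $C_\mu$ can be too small. The statement of \cite[Theorem~2]{NM22}, which leaves the constant unspecified, is not affected.

Let $x_{t+1}=(x_t+u_t)/2$ and $y_t=x_t$, so that $Z=\{\col(u,y):u=y\}$. Take $\mu=1$, $\gamma=1/2$, no noise, and $L_t(z)=\norm{z}^2/2$ for all $t\geq-1$. Initialize with $\bar z_{-1}=z_{-1}=\col(0,2)$, $\hat u_{-1}=0$ and $z^s_{-1}=0$. Both the path length and $E_0$ are then zero. However, $x_0=1$ and $\hat z^\mu_0=\col(0,1/2)$, which leads to $z^s_t=2^{-t-3}\col(1,1)$ for $t\geq0$. Each target output is reached after one step, so $y_t=2^{-t-2}$ for $t\geq1$. Every step after the first thus adds positive regret. The constant $c_\mu$ in~\eqref{eq:constants} accounts for this transient.

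\section{CONCLUSION}\label{sec:conclusion}
We have proved the regret bound of~\cite{NM22} by comparing only consecutive plans of the controller. Shifting a plan removes the current tracking error from a Lyapunov function, and the contraction of the gradient step pays for the correction of the plan. The noise adds one summable free response.

The argument relies on exact recorded data, through the shift relation~\eqref{eq:shift}. Whether a perturbed version of the Lyapunov inequality can handle noisy records is not addressed here.

\section*{APPENDIX}
\subsection*{A. Proof of Theorem~\ref{thm:regret}}
For $t\geq0$, consider
\[
V_t=\sum_{j=0}^{\mu-1}\norm{z_{t+j|t}-z^s_t}+c_\zeta\norm{z^s_t-\zeta_t}.
\]
Fix $t\geq0$ and write $\Delta=z^s_{t+1}-z^s_t$. By Lemma~\ref{lem:plan}, \eqref{eq:input} and~\eqref{eq:ends}, the right-hand side of~\eqref{eq:alpha} at time $t+1$ lists the samples of the trajectory $z_{\cdot|t}$ at times $t+1-n,\dots,t$ and its inputs at the following $\mu+n+1$ times. By (O2), $\alpha_{t+1}$ therefore encodes the old plan:
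\begin{equation}\label{eq:shift}
W_j\alpha_{t+1}=z_{t+1+j|t},\qquad j\in\mathbb I_{[0,\mu+n]}.
\end{equation}
For $j\geq\mu$, the right-hand side equals $z^s_t$. Hence \eqref{eq:prediction} and~\eqref{eq:g} reduce to
\[
\hat z^\mu_{t+1}=z^s_t,\qquad g_{t+1}=J\Delta.
\]
The first identity and Lemma~\ref{lem:steady} make~\eqref{eq:ogd} a projected gradient step from $z^s_t\in Z$. So~\eqref{eq:contraction} gives
\begin{equation}\label{eq:target}
\norm{z^s_{t+1}-\zeta_t}\leq(1-\alpha_z\gamma)\norm{z^s_t-\zeta_t},\qquad\text{and thus}\qquad\norm{\Delta}\leq2\norm{z^s_t-\zeta_t}.
\end{equation}
The second identity gives $\beta_{t+1}=\tilde QJ\Delta$. Together with \eqref{eq:plan} and~\eqref{eq:shift}, this yields
\begin{equation}\label{eq:update}
z_{t+1+j|t+1}-z^s_{t+1}=\big(z_{t+1+j|t}-z^s_t\big)+\big(W_j\tilde QJ-I\big)\Delta,\qquad j\in\mathbb I_{[0,\mu-1]}.
\end{equation}

Take norms in~\eqref{eq:update} and add over $j$. Since $z_{t+\mu|t}=z^s_t$ and $z_{t|t}=\bar z_t$, the sum in $V_{t+1}$ exceeds the sum in $V_t$ by at most $K\norm{\Delta}-\norm{\bar z_t-z^s_t}$. Using~\eqref{eq:target}, the triangle inequality and $c_\zeta\alpha_z\gamma=1+2K$, we obtain
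\begin{align}
V_{t+1}-V_t&\leq-\norm{\bar z_t-z^s_t}+(2K-c_\zeta\alpha_z\gamma)\norm{z^s_t-\zeta_t}+c_\zeta\norm{\zeta_{t+1}-\zeta_t}\nonumber\\
&\leq-\norm{\bar z_t-\zeta_t}+c_\zeta\norm{\zeta_{t+1}-\zeta_t}.\label{eq:decrease}
\end{align}

Now add~\eqref{eq:decrease} over $0\leq t<T$. At the two ends, we have $V_0\leq c_\mu+c_\zeta\norm{\zeta_0-\zeta_{-1}}$ because $\zeta_{-1}=z^s_{-1}$, and $V_T\geq\norm{\bar z_T-\zeta_T}$ because $c_\zeta\geq1/(\alpha_z\gamma)\geq1$. Therefore,
\[
\sum_{t=0}^T\norm{\bar z_t-\zeta_t}\leq c_\mu+c_\zeta\sum_{t=0}^T\norm{\zeta_t-\zeta_{t-1}}.
\]
Lemma~\ref{lem:noise} turns this into~\eqref{eq:tracking}, and~\eqref{eq:regret} follows from $L_t(z_t)-L_t(\zeta_t)\leq L_z\norm{z_t-\zeta_t}$. \hfill$\blacksquare$

\end{document}
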